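\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{pgfplots}
\pgfplotsset{compat=1.14}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\mech}{\mathcal{M}}
\newcommand{\poa}{\mathrm{PoA}}
\newcommand{\pos}{\mathrm{PoS}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\Rp}{\mathbb{R}_{\ge 0}}

\title{The Pareto Frontier of Inefficiency for a Given Number of Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deterministic mechanisms with payments that schedule $m\ge2$ tasks on $n\ge2$ selfish unrelated machines, and their Price of Anarchy (PoA) and Price of Stability (PoS) for the makespan in pure Nash equilibria. For unrestricted $m$, Filos-Ratsikas, Giannakopoulos and Lazos proved that $\poa\ge n$ and $\poa\cdot(\pos-1)\ge n-1$. We show how the trade-off, taken over \emph{all} mechanisms, depends on the number of tasks. For $m\le n$ we find the Pareto frontier exactly: $\poa\le\alpha$ and $\pos\le\beta$ can be achieved together if and only if $\alpha(\beta-1)\ge m-1$ and $\alpha\ge(1+\sqrt{4m-3})/2$. For all $n$ and $m$, the best PoA is $\min\{n,\sqrt m\}+O(1)$, and it equals $n$ precisely when $m\ge n^2-n+1$. Subject to $\pos\le\beta$, where $\beta>1$, it is $\Theta(\min\{n,\sqrt m\}+\min\{n,m\}/(\beta-1))$. Our mechanisms are of Maskin's type and read the reports as coded messages.

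The same authors found the frontier of anonymous task-independent mechanisms for unrestricted $m$, and left the non-anonymous case open. We prove that their frontier holds without anonymity.
\end{abstract}

\section{Introduction}

Scheduling on unrelated machines has been the test case of \emph{algorithmic mechanism design} since the work of Nisan and Ronen~\cite{NR}. There are $n$ self-interested machines and $m$ tasks, and a designer who does not know the processing times wants a schedule of small makespan. If the mechanism must be deterministic and truthful, the best approximation ratio is now known to be $n$~\cite{CKK23}.

A designer may give up truthfulness and judge a mechanism by its Nash equilibria. The worst equilibrium then defines the \emph{Price of Anarchy}~\cite{KP} and the best one the \emph{Price of Stability}~\cite{ADK}. Filos-Ratsikas, Giannakopoulos and Lazos~\cite{FGL} asked which combinations of the two are possible. They showed that every mechanism has $\poa\ge n$, and their main theorem states that
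\begin{equation}\label{eq:fgl}
\poa<\alpha\quad\Longrightarrow\quad\pos\ge1+\frac{n-1}{\alpha}.
\end{equation}
For anonymous mechanisms that treat each task separately, they obtained a stronger bound together with matching mechanisms.

These results take the worst case over the number of tasks. The bound $\poa\ge n$ is proved with $n^2$ tasks, whereas \eqref{eq:fgl} needs only $n$. Since the designer knows how many tasks there are, we ask:
\begin{quote}
\emph{Which combinations of PoA and PoS can be achieved with $n$ machines and $m$ tasks?}
\end{quote}

\subsection{Our Contributions}

We work in the model of~\cite{FGL}: mechanisms are deterministic, make nonnegative payments, may be arbitrary functions of the reports, and are evaluated at pure Nash equilibria. Let $n,m\ge2$, and let
\[
A_m=\frac{1+\sqrt{4m-3}}{2}
\]
be the positive solution of $A(A-1)=m-1$. Note that $\sqrt m\le A_m\le\sqrt m+\frac12$.

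\paragraph{The exact frontier for $m\le n$:}
Our main result (Theorem~\ref{thm:frontier}) is that, for $m\le n$, a mechanism with $\poa\le\alpha$ and $\pos\le\beta$ exists if and only if
\[
\alpha\ge A_m\qquad\text{and}\qquad\alpha(\beta-1)\ge m-1 .
\]
Neither anonymity nor task-independence is assumed. For $m=n$ this turns the bound \eqref{eq:fgl} into a characterization, and shows that its curve is attained down to a PoA of about $\sqrt n$ (see Figure~\ref{fig:frontier}). The lower bound comes from the instances of~\cite{FGL}. The new part is the matching construction, a congestion game played by the \emph{tasks}.

\paragraph{The Price of Anarchy with $m$ tasks:}
For all $n$ and $m$, the best PoA lies between $\min\{n,\lfloor A_m\rfloor\}$ and $\min\{n,A_m\}$ (Corollary~\ref{cor:poa}). Thus the lower bound of $n$ holds if and only if $m\ge n^2-n+1$. For some small sizes this makes the worst equilibrium of our mechanism better than the guarantee of any deterministic truthful mechanism. With two machines and two tasks, for instance, the best PoA is the golden ratio, while the best truthful ratio is $2$.

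\paragraph{The trade-off for any number of tasks:}
For all $n$, $m$ and $\beta>1$, the best PoA compatible with $\pos\le\beta$ is within a factor of $6$ of
\[
\max\Big\{\min\{n,\lfloor A_m\rfloor\},\ \frac{\min\{n,m\}-1}{\beta-1}\Big\}
\]
(Corollary~\ref{cor:all}). The factor is $1+o(1)$ if $n,m\to\infty$ and one of the two terms is negligible compared with the other. We do not determine the exact frontier for $m>n$.

\paragraph{Task-independence without anonymity:}
When $m$ is unrestricted, every task-independent mechanism with finite PoA satisfies $(\poa-1)(\pos-1)\ge(n-1)^2$ (Corollary~\ref{cor:ti}), and this is tight. In~\cite{FGL} the bound was proved for anonymous mechanisms only. Without anonymity they obtained $(n-1)^2/2$ and asked for the tight bound.

\begin{figure}[t]
\centering
\begin{tikzpicture}
\begin{axis}[width=9.5cm,height=6cm,axis lines=left,xmin=1,xmax=8,ymin=1,ymax=19,
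xtick={1,3,7},xticklabels={$1$,$A_m$,$n$},ytick={1,3,7},yticklabels={$1$,$A_m$,$n$},
xlabel={$\pos$},ylabel={$\poa$}]
\addplot[red,thick,domain=1.334:3,samples=80]{6/(x-1)};
\addplot[blue,thick,dashed,domain=3:7,samples=80]{1+36/(x-1)};
\addplot[black,dotted,domain=1:8,samples=2]{x};
\end{axis}
\end{tikzpicture}
\caption{The case $n=m=7$. The solid curve is the Pareto frontier of all mechanisms. The dashed curve is the guarantee of the mechanisms of~\cite{FGL}, and the dotted line is $\poa=\pos$.}
\label{fig:frontier}
\end{figure}

\subsection{Related Work}

\subsubsection{The Truthful Setting}

Nisan and Ronen~\cite{NR} gave a truthful mechanism with ratio $\min\{n,m\}$. Christodoulou, Koutsoupias and Kov\'acs~\cite{CKK23} proved that $n$ is optimal for deterministic mechanisms when $m$ is unrestricted. Small instances were studied by Dobzinski and Shaulker~\cite{DS}, whose bounds we compare with ours in Section~\ref{sec:poa}.

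The closest techniques come from truthful scheduling with predictions. Balkanski, Gkatzelis and Tan~\cite{BGT} start from a reference schedule and move tasks to faster machines, limiting the load that each machine receives. Chan, Lin and Wang~\cite{CLW} refine this to a ratio of $\beta$ for correct predictions and $\max\{n,(n-1)\beta/(\beta-1)\}$ for arbitrary ones. We also start from a reference schedule and control the incoming load, and Lemma~\ref{lem:test} is a variant of their bound by partial matchings. Their schedules could be used in our Lemma~\ref{lem:impl} too. The resulting bound is better than that of Theorem~\ref{thm:general} when $m$ is large or $\beta$ is very close to $1$, but it does not depend on $m$ and is never below $n$. To go below $n$ we must also move tasks to \emph{slower} machines.

\subsubsection{The Strategic Setting}

The closest work is~\cite{FGL}, discussed above. Equilibria of scheduling mechanisms without money were studied in~\cite{GKK}. The general question of which outcomes can be made the Nash equilibria of a mechanism goes back to Maskin~\cite{Maskin}; see Moore and Repullo~\cite{MR} for the case of two agents. The mechanism in Section~\ref{sec:impl} adapts their construction, including its integer game. We also use Milchtaich's theorem on player-specific congestion games~\cite{Mil} and the rounding of Shmoys and Tardos~\cite{ST}. Both are proved in the appendix for completeness.

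\section{Model and Notation}

Let $N=\{1,\dots,n\}$ be the machines and $J=\{1,\dots,m\}$ the tasks, and write $\nu=\min\{n,m\}$. Except when discussing single-task components, we assume $n,m\ge2$. A \emph{profile} $\bt\in\Rp^{n\times m}$ specifies the time $t_{ij}$ that machine $i$ needs for task $j$, and $t_i(S)=\sum_{j\in S}t_{ij}$. An \emph{allocation} is a map $x:J\to N$, with bundles $X_i=x^{-1}(i)$. Its makespan is $C(x|\bt)=\max_it_i(X_i)$, and $\opt(\bt)=\min_xC(x|\bt)$.

A \emph{mechanism} $\mech$ receives a report in $\Rp^m$ from each machine, and returns an allocation $x$ and payments $p_i\ge0$. Machine $i$ has utility $p_i-t_i(X_i)$, where $\bt$ is the true profile. An \emph{equilibrium at $\bt$} is a pure Nash equilibrium of this game. As in~\cite{FGL}, we only consider mechanisms that have an equilibrium at every profile.

We let $\poa_m(\mech)$ be the least $\alpha$ such that, at every $\bt$, \emph{every} equilibrium has makespan at most $\alpha\,\opt(\bt)$. Likewise, $\pos_m(\mech)$ is the least $\beta$ such that, at every $\bt$, \emph{some} equilibrium has makespan at most $\beta\,\opt(\bt)$. Either is $\infty$ if no such number exists. For a mechanism defined for all $m$, the quantities $\poa(\mech)$ and $\pos(\mech)$ of~\cite{FGL} are the suprema over $m$.

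For given $n$ and $m$, a pair of reals $\alpha,\beta\ge1$ is \emph{achievable} if some mechanism has $\poa_m\le\alpha$ and $\pos_m\le\beta$.

\subsection{Task-Independent Mechanisms}

A mechanism is \emph{task-independent} if there are single-task mechanisms $\mathcal A_1,\dots,\mathcal A_m$, its \emph{components}, such that $\mathcal A_j$ allocates task $j$ using only the reports for that task, and the payments of the components are added. The components may differ from each other, and may depend on $m$. Utilities are then sums over tasks, so the equilibria of the mechanism are exactly the tuples of equilibria of its components.

\section{The Equilibria of \emph{All} Mechanisms}

We first reduce achievability to a question about schedules.

\begin{definition}[Robust allocations]
For an allocation $x$ and a profile $\bt$, let $R(x,\bt)$ be the set of profiles $\bt'$ with $t'_{ij}\le t_{ij}$ whenever $x(j)=i$, and $t'_{ij}\ge t_{ij}$ whenever $x(j)\ne i$. We call $x$ \emph{$\alpha$-robust at $\bt$} if $C(x|\bt')\le\alpha\,\opt(\bt')$ for all $\bt'\in R(x,\bt)$.
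\end{definition}

If $\bt'\in R(x,\bt)$ then $R(x,\bt')\subseteq R(x,\bt)$, so robustness at $\bt$ implies robustness at $\bt'$. An allocation of makespan $0$ is always robust. Also, an $\alpha$-robust allocation satisfies
\begin{equation}\label{eq:single}
t_{x(j),j}\le\alpha\min_{i}t_{ij}\qquad\text{for every task }j,
\end{equation}
as one sees by lowering $t_{x(j'),j'}$ to $0$ for all $j'\ne j$.

\begin{lemma}[{Monotonicity~\cite[Lemma~1]{FGL}}]\label{lem:mono}
An equilibrium at $\bt$ with allocation $x$ is an equilibrium at every $\bt'\in R(x,\bt)$. Hence, if $\poa_m(\mech)\le\alpha$, every equilibrium allocation of $\mech$ at $\bt$ is $\alpha$-robust at $\bt$.
\end{lemma}

\begin{proof}
Suppose that a deviation gives machine $i$ the bundle $S$ and changes its payment by $\Delta$. Its gain is $\Delta+t_i(X_i\setminus S)-t_i(S\setminus X_i)$, which does not increase when $\bt$ is replaced by $\bt'$.
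\end{proof}

\subsection{Implementing the Robust Allocations}\label{sec:impl}

Robustness is the only obstacle. In the following mechanism, the machines are asked to agree on an allocation and a list of prices, and any one of them may instead pick its own bundle at those prices.

\begin{definition}[Mechanism $\mech_\alpha$]
A \emph{message} is either a \emph{proposal} $(\hat\bt,x)$, where $x$ is $\alpha$-robust at $\hat\bt$, or a \emph{claim} $(S,q)$, where $S\subseteq J$ and $q$ is a positive integer. There are at most continuum many messages, so we may fix a map from $\Rp^m$ onto them and read every report as a message. Below, machine $n+1$ means machine $1$, and all payments not mentioned are $0$.
\begin{enumerate}
\item If all machines make the same proposal $(\hat\bt,x)$, the allocation is $x$ and each machine $i$ is paid $\hat t_i(X_i)$.
\item If there are no claims but the proposals differ, machine $1$ gets all tasks.
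\item If there is exactly one claim $(S,q)$, made by $i$, then $i$ gets $S$ and machine $i+1$ gets the rest. If all other machines make the same proposal $(\hat\bt,x)$, then $i$ is paid $\hat t_i(S)$.
\item If there are several claims, let $i$ be the first claimant with the largest $q$. Machine $i$ is paid $1$, and machine $i+1$ gets all tasks.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:impl}
The equilibrium allocations of $\mech_\alpha$ at $\bt$ are exactly the allocations that are $\alpha$-robust at $\bt$. Consequently, $(\alpha,\beta)$ is achievable if and only if every profile $\bt$ has an $\alpha$-robust allocation of makespan at most $\beta\,\opt(\bt)$.
\end{lemma}

\begin{proof}
Let $x$ be $\alpha$-robust at $\bt$, and let all machines propose $(\bt,x)$. Each has utility $0$. Deviating to a claim yields $0$, and deviating to another proposal yields at most $0$. So this is an equilibrium.

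Conversely, take any equilibrium at $\bt$. If it contains a claim, let $i$ be the first claimant with the largest $q$. Any other machine is paid nothing, and could obtain utility $1$ under Rule~4 by naming a larger integer. Hence there are no claims. If Rule~2 applies, nobody is paid, and each machine can obtain utility $0$ by claiming $\emptyset$. The makespan is therefore $0$, and the allocation is robust. If Rule~1 applies with proposal $(\hat\bt,x)$, then comparing with Rule~3 gives
\[
\hat t_i(X_i)-t_i(X_i)\ge\hat t_i(S)-t_i(S)\qquad\text{for all }i\in N,\ S\subseteq J.
\]
Taking the sets $S$ that differ from $X_i$ in one task shows that $\bt\in R(x,\hat\bt)$. Thus $x$ is $\alpha$-robust at $\bt$.

Since $\bt\in R(x,\bt)$, this proves the ``if'' part of the last assertion. The ``only if'' part follows from Lemma~\ref{lem:mono}.
\end{proof}

We will establish robustness by the following test. The number of tasks enters through condition (b): a small bundle cannot be spread over many machines.

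\begin{lemma}\label{lem:test}
Let $x$ be an allocation and let $\theta\in(0,\infty]$ satisfy $C(x|\bt)\le\alpha\theta$. Suppose that for every machine $i$ with $X_i\neq\emptyset$ there are $\lambda_1,\dots,\lambda_n\ge0$, with $\lambda_i=1$, such that
\begin{enumerate}
\item[(a)] $t_{ij}\le\lambda_kt_{kj}$ whenever $j\in X_i$, $k\ne i$ and $t_{kj}\le\theta$;
\item[(b)] $\sum_{k\in K}\lambda_k\le\alpha$ for every $K\subseteq N$ with $|K|\le|X_i|$.
\end{enumerate}
Then $x$ is $\alpha$-robust at $\bt$.
\end{lemma}

\begin{proof}
Let $\bt'\in R(x,\bt)$, let $o$ be an optimal allocation for $\bt'$, and put $L=\opt(\bt')$. If $L\ge\theta$, then $C(x|\bt')\le C(x|\bt)\le\alpha L$. So assume $L<\theta$, and fix $i$ with $X_i\ne\emptyset$. Let $j\in X_i$ and $k=o(j)$. If $k\ne i$, then $t_{kj}\le t'_{kj}\le L<\theta$, and (a) gives $t'_{ij}\le t_{ij}\le\lambda_kt'_{kj}$. If $k=i$, then $t'_{ij}=\lambda_kt'_{kj}$. Summing over $j$ and applying (b) to $K=o(X_i)$, we get
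\[
t'_i(X_i)\le L\sum_{k\in o(X_i)}\lambda_k\le\alpha L.\qedhere
\]
\end{proof}

\subsection{PoA/PoS Trade-off}

The necessary conditions are obtained by counting the tasks in the constructions of~\cite[Theorems~1 and~2]{FGL}.

\begin{theorem}\label{thm:lower}
If $(\alpha,\beta)$ is achievable, then $\alpha(\beta-1)\ge\nu-1$ and $\alpha\ge\min\{n,\lfloor A_m\rfloor\}$.
\end{theorem}

\begin{proof}
Fix $c>\alpha$. Let task $1$ take time $c$ on machine $1$ and $c^2$ elsewhere. Let tasks $2,\dots,\nu$ take time $1$ on machine $1$ and $c$ elsewhere, and let all other times be $0$. Giving task $j\le\nu$ to machine $j$ shows that $\opt\le c$. By \eqref{eq:single}, every $\alpha$-robust allocation gives these $\nu$ tasks to machine $1$. Thus $\beta c\ge c+\nu-1$, and the first bound follows as $c\downarrow\alpha$.

Next let $P=\min\{n,\lfloor A_m\rfloor\}$, so that $m>P(P-1)$. Let every task take time $1$ on the first $P$ machines and $c$ on the others. An $\alpha$-robust allocation uses only the first $P$ machines, so one of them has at least $P$ tasks. Keep $P$ of its tasks unchanged, and lower the time of every other task to $0$ on its assigned machine. The makespan is now $P$ and the optimum is $1$, so $\alpha\ge P$.
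\end{proof}

\section{The Pareto Frontier with Few Tasks}

\subsection{Optimal Mechanisms on the Frontier}

We now construct allocations that match Theorem~\ref{thm:lower}. The idea is that a machine holding $\ell\le\alpha$ tasks can afford to be $\alpha/\ell$ times slower than the others on each of them. So we let the tasks choose their machines, and weight the time on a machine by the number of tasks there, capped at $\alpha$. At most $m/\alpha$ machines reach the cap, and a large bundle can be spread over them. Balancing $\alpha$ against $m/\alpha$ explains the threshold $\sqrt m$. To control the makespan as well, we let the weight grow faster for tasks that leave their machine in an optimal schedule.

\begin{definition}[The task game]
Let $\alpha\ge A_m$, and define
\[
\sigma=\frac{\alpha(\alpha-1)}{m-1}\ge1,\qquad u(\ell)=\min\{\ell,\alpha\},\qquad v(\ell)=\min\{\sigma\ell,\alpha\}.
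\]
Given a profile $\bt$ and an allocation $y$, call $y(j)$ the \emph{home} of task $j$. On any other machine, $j$ is a \emph{guest}. In the \emph{task game}, every task chooses a machine. If $j$ is one of $\ell$ tasks choosing machine $i$, its cost is
\[
c_{ij}(\ell)=\begin{cases}u(\ell)\,t_{ij},&\text{if }i=y(j),\\ v(\ell)\,t_{ij},&\text{otherwise.}\end{cases}
\]
\end{definition}

The costs are nondecreasing in $\ell$, so this game has a pure Nash equilibrium (Lemma~\ref{lem:mil} in the appendix).

\begin{theorem}\label{thm:few}
For any $n,m\ge2$ and $\alpha\ge A_m$, every pure Nash equilibrium $x$ of the task game is $\alpha$-robust at $\bt$ and satisfies
\[
C(x|\bt)\le\Big(1+\frac{m-1}{\alpha}\Big)C(y|\bt).
\]
Consequently, $\poa_m(\mech_\alpha)\le\alpha$ and $\pos_m(\mech_\alpha)\le1+(m-1)/\alpha$.
\end{theorem}

\begin{proof}
Write $m_k=|X_k|$, and fix a machine $i$ with $m_i\ge1$. The equilibrium condition says that
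\begin{equation}\label{eq:ne}
c_{ij}(m_i)\le c_{kj}(m_k+1)\qquad\text{for all }j\in X_i,\ k\ne i.
\end{equation}

\emph{Robustness.} We apply Lemma~\ref{lem:test} with $\theta=\infty$, $\lambda_i=1$, and $\lambda_k=v(m_k+1)/u(m_i)$ for $k\ne i$. Condition (a) follows from \eqref{eq:ne} and $u\le v$. For (b), let $K$ be a nonempty set of at most $m_i$ machines.

\underline{Case 1:} $m_i\le\alpha$. Every $\lambda_k$, including $\lambda_i$, is at most $\alpha/m_i$. So their sum over $K$ is at most $\alpha$.

\underline{Case 2:} $m_i>\alpha$. Now $u(m_i)=\alpha$, so every $\lambda_k$ is at most $1$. Form $K'$ by deleting one element of $K$, choosing $i$ if $i\in K$. Then $i\notin K'$ and $|K'|\le m_i-1$, so
\[
\sum_{k\in K'}(m_k+1)\le(m-m_i)+(m_i-1)=m-1.
\]
It follows that $\sum_{k\in K}\lambda_k\le1+\sigma(m-1)/\alpha=\alpha$.

\medskip
\emph{Makespan.} Put $L=C(y|\bt)$. Suppose that $X_i$ consists of $g$ guests and $h=m_i-g$ tasks at home. Let $G$ be the total time of these guests on $i$, and let $K$ be the set of their homes, so that $i\notin K$ and $|K|\le g$. For a guest $j$ with home $k$, inequality \eqref{eq:ne} reads $v(m_i)t_{ij}\le u(m_k+1)t_{kj}$. The tasks with home $k$ take total time at most $L$ on $k$. Hence
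\[
G\le\frac{L}{v(m_i)}\sum_{k\in K}u(m_k+1).
\]

\underline{Case 1:} $v(m_i)=\alpha$. The sum is at most $\sum_{k\in K}(m_k+1)\le m-m_i+g=m-h$. Thus $G\le L(m-1)/\alpha$ if $h\ge1$, and $G\le Lm/\alpha\le L+L(m-1)/\alpha$ if $h=0$.

\underline{Case 2:} $v(m_i)=\sigma m_i<\alpha$. The sum is at most $g\alpha$, so
\[
G\le L\,\frac{g\alpha}{\sigma m_i}=L\,\frac{g}{m_i}\cdot\frac{m-1}{\alpha-1}.
\]
If $h\ge1$, then $g/m_i\le1-1/m_i\le1-1/\alpha$, because $m_i<\alpha$. This gives $G\le L(m-1)/\alpha$. If $h=0$, we use
\[
\frac{m-1}{\alpha-1}=\frac{m-1}{\alpha}+\frac1\sigma\le\frac{m-1}{\alpha}+1.
\]

The tasks at home add at most $L$ to the load of $i$, and they add nothing if $h=0$. In all cases, therefore, $t_i(X_i)\le L+L(m-1)/\alpha$. The statement about $\mech_\alpha$ follows from Lemma~\ref{lem:impl} by taking $y$ optimal.
\end{proof}

This gives our main result.

\begin{theorem}\label{thm:frontier}
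Let $2\le m\le n$. A pair $(\alpha,\beta)$ is achievable if and only if
\[
\alpha\ge A_m\qquad\text{and}\qquad\alpha(\beta-1)\ge m-1.
\]
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:few}. If $(\alpha,\beta)$ is achievable, Theorem~\ref{thm:lower} gives $\alpha(\beta-1)\ge m-1$. Since $\pos_m\le\poa_m$, the pair $(\alpha,\alpha)$ is achievable too. So $\alpha(\alpha-1)\ge m-1$, that is, $\alpha\ge A_m$.
\end{proof}

\subsection{The Price of Anarchy}\label{sec:poa}

Theorem~\ref{thm:few} does not require $m\le n$, and so it locates the best PoA for all sizes.

\begin{corollary}\label{cor:poa}
For all $n,m\ge2$,
\[
\min\{n,\lfloor A_m\rfloor\}\le\inf_{\mech}\poa_m(\mech)\le\min\{n,A_m\}.
\]
The infimum equals $A_m$ if $m\le n$, and it equals $n$ if and only if $m\ge n^2-n+1$.
\end{corollary}

\begin{proof}
Giving each task to a fastest machine is $n$-robust, by Lemma~\ref{lem:test} with $\theta=\infty$ and all $\lambda_k=1$. So $(n,n)$ is achievable. The rest follows from Theorems~\ref{thm:lower}--\ref{thm:frontier}, since $A_m\ge n$ is equivalent to $m-1\ge n(n-1)$.
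\end{proof}

For $(n,m)=(2,2)$, $(3,3)$ and $(3,4)$, deterministic truthful mechanisms have approximation ratio at least $2$, $2.2055$ and $1+\sqrt2$, respectively~\cite{DS}. Our PoA bounds are $A_2\approx1.618$, $A_3=2$ and $A_4\approx2.303$. Thus the conclusion of~\cite{FGL} that non-truthful mechanisms cannot improve on truthful ones depends on leaving $m$ unrestricted.

\section{The Trade-off for Any Number of Tasks}

When $m$ is much larger than $n$, we want the PoS to be governed by $n/\alpha$ rather than $m/\alpha$. Weights that only count tasks no longer suffice for our argument. We add a surcharge on the machines with the largest guest load, find the weights by a fixed-point argument, and round.

\begin{theorem}\label{thm:general}
Let $n,m\ge2$ and $\beta>1$, and put $D=\min\{n,\sqrt{m+n}\}$. Then $(\alpha,\beta)$ is achievable for
\[
\alpha=D+1+\frac{n+1}{\beta-1}.
\]
\end{theorem}

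\begin{proof}
Fix a profile $\bt$ and an optimal allocation $y$, which defines homes and guests as before. By Lemma~\ref{lem:impl}, we need an $\alpha$-robust allocation of makespan at most $\beta\,\opt(\bt)$. If $\opt(\bt)=0$ we take $y$. Otherwise we scale so that $\opt(\bt)=1$. Set
\[
\theta=\frac\beta\alpha,\qquad\gamma=\beta-1-\theta.
\]
The choice of $\alpha$ gives $\alpha\gamma=(\beta-1)D+n$. Hence $0<\gamma<\beta-1$ and $\alpha\ge D+n/\gamma$. Put $\Lambda=\alpha\sqrt n/\gamma$.

\medskip
\emph{The weights.} Call machine $i$ \emph{eligible} for task $j$ if $i=y(j)$ or $t_{ij}\le\theta$. Let $Z$ be the set of fractional allocations that use only eligible machines. That is, $z_{ij}\ge0$, $\sum_iz_{ij}=1$, and $z_{ij}=0$ if $i$ is not eligible for $j$. Let $\Pi$ be the set of probability vectors on $N$. For $(z,\pi)\in Z\times\Pi$, define
\begin{gather*}
G_i=\sum_{j:\,y(j)\ne i}t_{ij}z_{ij},\qquad q_i=\min\Big\{n,\ 1+\sum_jz_{ij}\Big\},\\
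u_i=\frac{\sqrt n}{\gamma}+\sqrt{q_i},\qquad v_i=u_i+\Lambda\pi_i.
\end{gather*}
Let $c_{ij}=u_it_{ij}$ if $i=y(j)$, and $c_{ij}=v_it_{ij}$ otherwise. Since $\sum_iq_i\le D^2$, the triangle inequality gives $\|u\|_2\le n/\gamma+D\le\alpha$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\sum_{k\in K}u_k\le\alpha\sqrt{|K|}\qquad\text{for all }K\subseteq N.
\end{equation}

Map $(z,\pi)$ to the set of pairs $(z',\pi')\in Z\times\Pi$ in which $z'$ minimizes $\sum_{i,j}c_{ij}z'_{ij}$ and $\pi'$ maximizes $\sum_iG_i\pi'_i$. These sets are nonempty and convex. The correspondence has a closed graph, because $c$ and $G$ are continuous in $(z,\pi)$. As $Z\times\Pi$ is a nonempty polytope, Kakutani's theorem provides a fixed point $(z,\pi)$. At this point, $\sum_i\pi_iG_i=\max_iG_i$, and
\begin{equation}\label{eq:fix}
z_{ij}>0\quad\Longrightarrow\quad c_{ij}\le c_{kj}\ \text{ for every $k$ eligible for $j$.}
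\end{equation}

\emph{Makespan.} If $z_{ij}>0$ and $i\ne y(j)$, then \eqref{eq:fix} gives $\Lambda\pi_it_{ij}\le u_{y(j)}t_{y(j),j}$. Multiplying by $z_{ij}$, summing, and using \eqref{eq:cs}, we obtain
\[
\Lambda\max_iG_i\le\sum_ju_{y(j)}t_{y(j),j}\le\sum_ku_k\le\alpha\sqrt n=\Lambda\gamma.
\]
So $G_i\le\gamma$ for all $i$. Apply Lemma~\ref{lem:round} of the appendix to $z$, with sizes $d_{ij}=t_{ij}$ for $i\neq y(j)$ and $d_{y(j),j}=0$. It yields an allocation $x$ in the support of $z$, with $|X_i|\le1+\sum_jz_{ij}$ and with guest load at most $\gamma+\theta$ on every machine. The tasks at home add at most $1$. Thus
\[
C(x|\bt)\le1+\gamma+\theta=\beta=\alpha\theta.
\]

\emph{Robustness.} Fix $i$, and apply Lemma~\ref{lem:test} with $\lambda_k=v_k/u_i$ for $k\ne i$ and $\lambda_i=1\le v_i/u_i$. If $j\in X_i$ and $t_{kj}\le\theta$, then \eqref{eq:fix} gives $u_it_{ij}\le c_{ij}\le c_{kj}\le v_kt_{kj}$. This is (a). If $K\subseteq N$ and $|K|\le|X_i|$, then $|K|\le q_i$, and \eqref{eq:cs} gives
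\[
\sum_{k\in K}v_k\le\Lambda+\alpha\sqrt{q_i}=\alpha u_i.
\]
This implies (b).
\end{proof}

\begin{corollary}\label{cor:all}
For $n,m\ge2$ and $\beta>1$, let $\alpha^*$ be the infimum of all $\alpha$ for which $(\alpha,\beta)$ is achievable. Put $P=\min\{n,\lfloor A_m\rfloor\}$ and $Q=(\nu-1)/(\beta-1)$. Then
\[
\max\{P,Q\}\le\alpha^*\le6\max\{P,Q\}.
\]
Moreover, $\alpha^*=(1+o(1))\max\{P,Q\}$ along any sequence of parameters on which $\nu\to\infty$ and $P/Q$ tends to $0$ or to $\infty$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. Note that $P\to\infty$ when $\nu\to\infty$. If $m\le n$, then $\alpha^*=\max\{A_m,Q\}$ and $A_m\le P+1$, which gives both upper bounds. So let $m>n$.

We have $D\le2P$. This is clear if $P=n$. Otherwise $A_m<P+1$, so $m\le P(P+1)$ and $D^2\le2m\le4P^2$. Theorem~\ref{thm:general} now gives
\[
\alpha^*\le D+1+\frac{n+1}{n-1}\,Q\le3P+\frac{n+1}{n-1}\,Q.
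\]
This proves the factor $6$, and the asymptotic claim when $P/Q\to0$. Finally, let $Q/P\to0$. By passing to subsequences, we may assume that $m/n$ tends to infinity or is bounded. In the first case $D=(1+o(1))P$, and the same display applies. In the second case, eventually $P=\lfloor A_m\rfloor$, and $(m-1)/(\beta-1)=O(Q)=o(P)$. Theorem~\ref{thm:few} then gives $\alpha^*\le A_m\le P+1$ eventually.
\end{proof}

\section{Task-Independent Mechanisms without Anonymity}

The mechanisms above consider the tasks jointly. We now show what is lost by treating them separately, even when different machines and different tasks may be treated differently.

Fix a task-independent mechanism with $\poa_m\le\alpha<\infty$, and a number $H>\alpha$. For $i\ne k$ and $a\ge0$, let $e(i,k,a)$ be the column of processing times with $a$ on machine $i$, $1$ on machine $k$, and $H$ elsewhere. By Lemma~\ref{lem:mono} and \eqref{eq:single}, a task with this column goes to $i$ or $k$ in every equilibrium. An \emph{anchor of size $L$ for $i$} is a column with $L$ on machine $i$ and $H$ elsewhere. If $H>\alpha L$, such a task goes to $i$ in every equilibrium. In the profiles below, tasks that are not mentioned take time $0$ everywhere.

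First, a PoA of order $\sqrt m$ is out of reach for $m\le n$. The argument is a symmetrization of the kind used for truthful fractional mechanisms in~\cite{CKK10}.

\begin{theorem}
Every task-independent mechanism has $\poa_m\ge(\nu+1)/2$.
\end{theorem}

\begin{proof}
We may assume that $\poa_m$ is finite. For every task $j$ and unordered pair $\{i,k\}$, fix an equilibrium of $\mathcal A_j$ at $e(i,k,1)=e(k,i,1)$. Choose a machine $i\le\nu$ and a permutation $\tau$ of $\{1,\dots,\nu\}$, independently and uniformly. Make task $\tau(i)$ an anchor of size $1$ for $i$. For every other $k\le\nu$, give task $\tau(k)$ the column $e(i,k,1)$. The optimum is $1$. For each task and pair, exactly one member of the pair wins in the fixed equilibrium. So the expected load of $i$ is $1+\nu^{-2}\cdot\nu\binom\nu2=(\nu+1)/2$.
\end{proof}

We turn to the trade-off. As in~\cite[Theorem~9]{FGL}, we measure how much slower one machine can be than another and still win a task. That proof loses a constant factor by using one task per machine. We fill every machine with many tasks instead.

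\begin{theorem}\label{thm:ti}
If $m>n^2$ and a task-independent mechanism has $\poa_m\le\alpha<\infty$, then
\[
\pos_m\ge1+(n-1)^2\Big(\frac1{\alpha-1}-\frac{\alpha}{m-n^2}\Big).
\]
\end{theorem}

\begin{proof}
Note that $\alpha\ge n>1$ by Corollary~\ref{cor:poa}. Put $L=(m-n^2)/((n-1)\alpha)$ and take $H>\alpha\max\{1,L\}$. Consider the set of $a\ge0$ for which some equilibrium of $\mathcal A_j$ at $e(i,k,a)$ gives the task to $i$. It is downward closed by Lemma~\ref{lem:mono}. By \eqref{eq:single}, its supremum $a^j_{ik}$ lies in $[1/\alpha,\alpha]$. Let $a_{ik}$ be the $(n-1)$-th largest of $a^1_{ik},\dots,a^m_{ik}$.

Fix a machine $i$ and $0<\varepsilon<1/\alpha$. For each $k\ne i$, at least $n-1$ tasks have $a^j_{ik}\ge a_{ik}$, so we can choose distinct such tasks $j_k$. Give $j_k$ the column $e(i,k,a_{ik}-\varepsilon)$, and make one more task an anchor of size $1$ for $i$. The optimum is at most $1$, and some equilibrium gives all these tasks to $i$. Letting $\varepsilon\to0$, we get
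\[
\sum_{k\ne i}a_{ik}\le\alpha-1\qquad\text{for every }i.
\]
Summing over $i$ shows that some machine $k$ has $\sum_{i\ne k}a_{ik}\le\alpha-1$. For this $k$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:harm}
\sum_{i\ne k}\frac1{a_{ik}}\ge\frac{(n-1)^2}{\alpha-1}.
\end{equation}

Call task $j$ \emph{ordinary} if $a^j_{ik}\le a_{ik}$ for all $i\ne k$. At most $(n-1)(n-2)$ tasks are not ordinary. For $i\ne k$, let $r_i=\lceil L/a_{ik}\rceil-1$, and choose $\varepsilon>0$ such that $r_i(a_{ik}+\varepsilon)\le L$ for all $i\neq k$. For each $i\ne k$, give the column $e(i,k,a_{ik}+\varepsilon)$ to $r_i$ ordinary tasks. Make one more task an anchor of size $L$ for $k$. There are enough tasks, since $\sum_{i\ne k}r_i\le(n-1)\alpha L=m-n^2$.

Giving each machine $i\ne k$ its $r_i$ tasks shows that the optimum is at most $L$. In every equilibrium, however, all these tasks go to $k$. By \eqref{eq:harm}, its load is
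\[
L+\sum_{i\ne k}r_i\ge L+L\,\frac{(n-1)^2}{\alpha-1}-(n-1).
\]
Dividing by $L$ gives the result.
\end{proof}

\begin{corollary}\label{cor:ti}
With an unrestricted number of tasks, every task-independent mechanism of finite PoA satisfies $(\poa-1)(\pos-1)\ge(n-1)^2$. For each $\alpha>n$, the least PoS of a task-independent mechanism with $\poa\le\alpha$ is exactly $1+(n-1)^2/(\alpha-1)$.
\end{corollary}

\begin{proof}
The lower bound follows by letting $m\to\infty$ in Theorem~\ref{thm:ti}. For every $a>1$, the task-independent mechanism $\mathcal{SP}_a$ of~\cite[Theorems~7 and~8]{FGL} has $\poa\le(n-1)a+1$ and $\pos\le(n-1)/a+1$. Take $a=(\alpha-1)/(n-1)$.
\end{proof}

\section{Discussion and Future Directions}

\subsection{More Tasks than Machines}

For $m\le n$, the best PoA subject to $\pos_m\le\beta$ is the maximum of two terms. For $m>n$, our lower bound is again a maximum, while Theorem~\ref{thm:general} is essentially a sum. We leave open the following question.
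\begin{quote}
\emph{If $n\le m=o(n^2)$, is the best PoA always $(1+o(1))\max\{\sqrt m,\ n/(\beta-1)\}$?}
\end{quote}

\subsection{Simple Mechanisms}

The mechanism $\mech_\alpha$ belongs to the model of~\cite{FGL}, but it is not a practical auction. It decodes reports into messages, and it removes unwanted equilibria by an integer game, a device whose drawbacks are well known~\cite{Jackson}. We do not know whether a mechanism that treats the reports as ordinary bids can reach a PoA of $O(\sqrt m)$.

\subsection{Computational Considerations}

The task game reaches an equilibrium within $O(m^2)$ moves, and robustness in Theorem~\ref{thm:few} holds for any $y$. Let $y$ be the $2$-approximate schedule of Lenstra, Shmoys and Tardos~\cite{LST}. For rational times and rational $\alpha\ge A_m$, we then obtain in polynomial time an equilibrium allocation of $\mech_\alpha$ with makespan at most $2(1+(m-1)/\alpha)\,\opt$. It would be interesting to know how much of the factor $2$ is necessary.

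\appendix
\section{Technical Lemmas}

\begin{lemma}[Milchtaich~\cite{Mil}]\label{lem:mil}
Suppose that each of $m$ tasks chooses a machine, and that task $j$ pays $c_{ij}(\ell)$ when it is one of $\ell$ tasks on machine $i$. If all functions $c_{ij}$ are nondecreasing, a pure Nash equilibrium exists and can be reached in $O(m^2)$ moves.
\end{lemma}

\begin{proof}
We insert the tasks one at a time. Take an equilibrium of the tasks inserted so far, with $m_k$ tasks on machine $k$; these numbers stay fixed during the next insertion. Call task $j$ \emph{settled} if its machine minimizes $k\mapsto c_{kj}(m_k+1)$. Place the new task so that it is settled. Now one machine $i^*$ has $m_{i^*}+1$ tasks and every other machine $k$ has $m_k$. While $i^*$ holds an unsettled task, move that task to a machine on which it is settled, and let this machine be the new $i^*$. Each task moves at most once.

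At the end, a task $j$ that deviates to machine $k$ pays at least $c_{kj}(m_k+1)$. A settled task on machine $i$ pays at most $c_{ij}(m_i+1)$, so it cannot gain. An unsettled task is on its original machine $i\ne i^*$ and pays $c_{ij}(m_i)$. It cannot gain either, because we started from an equilibrium.
\end{proof}

\begin{lemma}[Shmoys and Tardos~\cite{ST}]\label{lem:round}
Let $z$ be a fractional allocation, and let $d_{ij}\ge0$ be sizes with $d_{ij}\le\theta$ whenever $z_{ij}>0$. There is an allocation $x$ with $z_{x(j),j}>0$ for all $j$ such that, for every machine $i$,
\[
|X_i|\le\Big\lceil\sum_jz_{ij}\Big\rceil\qquad\text{and}\qquad\sum_{j\in X_i}d_{ij}\le\theta+\sum_jd_{ij}z_{ij}.
\]
\end{lemma}

\begin{proof}
Give machine $i$ exactly $\lceil\sum_jz_{ij}\rceil$ slots of capacity $1$. Fill them in turn with the amounts $z_{ij}$, in nonincreasing order of $d_{ij}$, splitting a task between consecutive slots when needed. This is a fractional matching of tasks to slots that covers every task. By Hall's theorem, its support contains an integral matching that covers every task, and this matching defines $x$. A task matched to the first slot of $i$ has size at most $\theta$. A task matched to a later slot is no larger than any task in the preceding slot, which is full. Its size is therefore at most the fractional load of that slot. Summing over the slots proves the bound.
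\end{proof}

\end{document}
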